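# Spurious Belief Induced by the Partial Observation of the Outcomes

Claude

*Autonomous unpublished manuscript*

### Abstract:

An agent holds one belief function on the pairs (probability function, outcome), with $K\ge3$ outcomes. He observes repeated trials only in part and combines them by Dempster's rule. We prove that no belief function with regular closed focal elements leads him to the identified set for every yes/no question. If the focal elements are closed and Hacking's frequency principle holds, his belief becomes asymptotically additive on the probabilities of all Boolean combinations of the observed events, identified or not. Under the same assumptions, for each even $n$, some single question answered $n/2$ times each way reduces the mean volume of the focal elements to $O(n^{-(K-1)})$, the order reached with complete observations. For the belief function of Dempster and Smets we compute the limit whenever the data are not vacuous and the identified set contains a strictly positive probability function. It is a probability measure whose density is a spanning tree polynomial.

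## 1. INTRODUCTION.

1) Belief functions are valued because they can leave a question open when the evidence does not bear on it. Take an urn of black, white and red balls in unknown proportions. Balls are drawn with replacement, and each time You, the agent, are told only whether the ball is black. About 30% are. What should You believe about the share of white among the balls that are not black? The data are silent, so Your belief about this share should stay vacuous.

Smets (1994) proposed a general scheme for such problems, explicitly allowing reports like "not black". One builds a single belief function on $W=\mathbb P\times\Omega$, where $\Omega$ is the set of outcomes and $\mathbb P$ the set of probability functions on $\Omega$. One conditions it on each report and combines the trials by Dempster's rule. He required Hacking's frequency principle: when the probabilities are known, beliefs equal them. For two and three outcomes he derived a particular solution, which agrees with the simplex model of Dempster (1966).

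With that solution, being told that the probability of black is .3 does leave You ignorant of the share of white. Learning it from the draws does not. We will see that Your belief about the share converges to the uniform probability on $[0,1]$. You end up believing to degree .95 that it lies between .025 and .975, even if the urn has no white ball.

2) One could hope to repair this by choosing another belief function on $W$. We show that the difficulty belongs to the scheme itself. Throughout, $|\Omega|=K\ge3$ and focal elements are closed.

- If the focal elements are the closures of their interiors, no belief function treats all three questions "black?", "white?" and "red?" correctly in the limit. The frequency principle is not needed for this (Theorem 1).
- Under the frequency principle, belief becomes additive on the probabilities of the whole *algebra* generated by the observed events, although the data determine only their *linear span* (Theorem 2).
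- Under the frequency principle, for each even sample size, equally many yes and no answers to some single question make the mean volume of the focal elements as small, up to a constant, as complete observations do. For polyhedral focal elements one question does this over an interval of frequencies. We also find the exact minimum of the total overconfidence over all questions (Theorem 3).
- For the Dempster–Smets solution, the limit is an explicit probability measure, provided the data are not vacuous and the identified set contains a strictly positive probability function (Theorem 4).

3) Symptoms have been seen in particular models. Smets (1994) noticed that, with three outcomes, knowing that one has probability .5 gives it belief only 1/3. The closest work is by Lawrence et al. (2024). They observe that in Dempster's models one complete observation can constrain the relative probabilities of the unobserved outcomes, and they propose a Dirichlet model that gives up the frequency principle. Jacob et al. (2021) point out that inference depends on the sampling mechanism, and Walley (1987) raises other objections to combining independent observations by Dempster's rule. We know of no earlier result showing that the loss of ignorance is unavoidable and persists in the limit.

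For additive beliefs, related defects are well known (Moon and Schorfheide 2012, Balch et al. 2019). For sets of priors, Piatti et al. (2009) prove an opposite defect, a failure to learn about latent variables.

## 2. IMPACT OF DEMPSTER'S RULE.

We use the following frame.

- $\Omega$ has $K=d+1\ge3$ elements.
- $\mathbb P$ is the $d$-dimensional simplex with the $\ell_1$ distance, and $p(A)=\sum_{a\in A}p_a$.
- A closed subset of $W$ is a list of closed *cells* $C_a\subseteq\mathbb P$, one for each $a\in\Omega$. We put $C_A=\bigcup_{a\in A}C_a$.
- A belief function on $W$ is the law $\Pr$ of a random closed subset of $W$ (Molchanov 2005). Its cells may overlap or be empty.

A report is a nonempty set $A\subseteq\Omega$ known to contain the outcome. Conditioning on it and marginalizing on $\mathbb P$ gives the focal element $C_A$. Given reports $A_1,\dots,A_n$, Dempster's rule takes independent copies $C^1,\dots,C^n$ and forms

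$$F=\bigcap_{i=1}^nC^i_{A_i},\qquad Z=\Pr(F\ne\emptyset).\tag{2.1}$$

Your belief is the law $m_n$ of $F$ given $F\neq\emptyset$. Thus $bel_n(H)=m_n(F\subseteq H)$ and $pl_n(H)=m_n(F\cap H\ne\emptyset)$.

The *Dempster–Smets belief function* has the cells

$$C_a=\{p:\ p_a/E_a\ge p_b/E_b\ \text{ for all }b\},\tag{2.2}$$

where the $E_a$ are independent standard exponential variables. For $K=3$ this is formula (4.2) of Smets (1994), since $E/\sum_aE_a$ is uniform on $\mathbb P$.

A *data sequence* is an infinite sequence of reports from a family $\mathcal A$, in which the number $n_A$ of occurrences of each $A\in\mathcal A$ among the first $n$ reports satisfies $n_A/n\to\nu_A>0$. Its *identified set* $\mathcal V$ is the set of maximizers of $\sum_A\nu_A\log p(A)$. By strict concavity of the logarithm, $\mathcal V$ is obtained by fixing each $p(A)$, $A\in\mathcal A$, at a positive value.

In particular, a *question* is a set $A\ne\emptyset,\Omega$, with the reports $A$ (yes) and $\overline A$ (no). If it is asked repeatedly and the frequency of yes tends to $\pi\in(0,1)$, then $\mathcal V=\{p:p(A)=\pi\}$.

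All points of $\mathcal V$ have the same likelihood at every $n$. You should therefore come to believe $\mathcal V$, and nothing more.

**Requirement 1** (for a given data sequence)**:** $Z>0$ for all $n$, and for every $\varepsilon>0$ the $m_n$-mass of the focal elements within Hausdorff distance $\varepsilon$ of $\mathcal V$ tends to 1.

We first ask which pairs of points can stay together in a focal element. The argument adapts Wald's (1949) consistency proof to pairs. Put

$$q(p,p')=\sum_{A\in\mathcal A}\nu_A\log\Pr(p\in C_A,\ p'\in C_A),\qquad q^*=\sup_pq(p,p).$$

**Lemma 1.** *Suppose $q^*>-\infty$. For any $p,p'\in\mathbb P$, one of the following holds.*

*(i) There are neighborhoods $U$ of $p$ and $U'$ of $p'$ such that $m_n(F\text{ meets both }U\text{ and }U')\to0$ exponentially fast.*

*(ii) $q(p,p)=q(p',p')=q^*$, and for every $A\in\mathcal A$ the events $\{p\in C_A\}$ and $\{p'\in C_A\}$ coincide almost surely.*

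*Proof.* Term by term, $q(p,p')$ is at most $q(p,p)$ and at most $q(p',p')$. If $q(p,p')=q^*$, all these inequalities are equalities between finite terms, and (ii) follows.

Suppose $q(p,p')<q^*$. As closed balls $U,U'$ shrink to $p,p'$, the event that $C_A$ meets both decreases to $\{p,p'\in C_A\}$, because $C_A$ is closed. So for small balls and some $\eta>0$,

$$\Pr(F\text{ meets }U\text{ and }U')\le\prod_A\Pr(C_A\text{ meets }U\text{ and }U')^{n_A}\le e^{n(q^*-\eta)+o(n)}.$$

On the other hand $Z\ge\sup_{p''}\prod_A\Pr(p''\in C_A)^{n_A}\ge e^{nq^*-o(n)}$. This gives (i). ∎

**Theorem 1.** *Suppose each cell is almost surely the closure of its interior in $\mathbb P$. Partition $\Omega$ into nonempty sets $B_1,B_2,B_3$. Then Requirement 1 fails for some sequence of answers to one of the three questions $B_j$, with limiting frequency in $(0,1)$.*

*Proof.* Suppose it holds for all these sequences. Let $A$ be one of the $B_j$ or its complement.

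Fix a countable base of open sets. Let $O_A$ be the union of those basic sets that are contained in $C_A$ with positive probability. Almost surely the interior of $C_A$ lies in $O_A$, so $C_A$ lies in the closure of $O_A$. By Requirement 1 this closure contains every set $\{p(A)=\pi\}$, $0<\pi<1$. Hence $O_A$ and $O_{\overline A}$ are dense open sets. They meet, so $q^*>-\infty$.

If $p(A)=p'(A)\in(0,1)$, Requirement 1 excludes case (i) of Lemma 1. So, up to null sets, the event $\{p\in C_A\}$ depends only on $p(A)$ when $0<p(A)<1$. Write $G_1(s)$, $G_2(t)$ and $G(u)$ for these events when $A$ is $B_1$, $B_2$ and $B_1\cup B_2=\overline{B_3}$. Then

$$G(s+t)=G_1(s)\cup G_2(t)\qquad(s,t>0,\ s+t<1).$$

It follows that $G(u)=G_1(u/2)\cup G_2(u/2)\subseteq G(u')$ whenever $u/2<u'<1$. So $G$ is locally constant, hence constant on $(0,1)$.

Thus $C_{\overline{B_3}}$ almost surely contains either all or none of a countable dense set of strictly positive points. Being the closure of its interior, it is $\mathbb P$ or $\emptyset$. An answer no to the question $B_3$ therefore has no effect on $m_n$. Your belief after $r$ yes and $r$ no equals Your belief after $r$ yes and $2r$ no. It cannot converge both to $\{p(B_3)=1/2\}$ and to $\{p(B_3)=1/3\}$. ∎

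The theorem covers (2.2). It also covers the Dirichlet model of Lawrence et al. (2024), whose closed cells are $\{p_a\ge U\}$ for a single uniform variable $U$.

## 3. THE CASE WHERE THE FREQUENCY PRINCIPLE HOLDS.

From now on we impose Hacking's principle.

**Requirement 2:** For all $p$ and $a$, $\Pr(C_a\text{ is the only cell containing }p)=p_a$.

Each $p$ then lies almost surely in exactly one cell, and $\Pr(p\in C_A)=p(A)$. The belief function (2.2) satisfies this requirement.

**Theorem 2.** *Fix a data sequence, and let $\mathcal B$ be the algebra of subsets of $\Omega$ generated by $\mathcal A$.*

*(a) Assume Requirement 2 and let $\varepsilon>0$. Except for an $m_n$-mass that vanishes exponentially fast, every point of $F$ is within $\varepsilon$ of $\mathcal V$, and every $p(B)$, $B\in\mathcal B$, varies by less than $\varepsilon$ on $F$.*

*(b) Suppose $\mathcal V$ contains a strictly positive $p$. Some belief function satisfies Requirements 1 and 2 if and only if each indicator $1_B$, $B\in\mathcal B$, is a linear combination of $1$ and the $1_A$, $A\in\mathcal A$.*

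*Proof.* (a) Here $q(p,p)=\sum\nu_A\log p(A)$, so $q^*$ is finite. In case (ii) of Lemma 1, both $p$ and $p'$ are in $\mathcal V$. Moreover, the outcomes whose cells contain them almost surely belong to the same members of $\mathcal A$, hence to the same members of $\mathcal B$. Thus $p(B)=p'(B)$ for all $B\in\mathcal B$.

Consider the pairs with $\operatorname{dist}(p,\mathcal V)\ge\varepsilon$, or with $|p(B)-p'(B)|\ge\varepsilon$ for some $B\in\mathcal B$. They form a compact set and all fall under case (i). Cover this set by finitely many of the products $U\times U'$.

(b) If both requirements hold, (a) shows that each $p(B)$ is constant on $\mathcal V$. Since $\mathcal V$ contains a positive point, its directions are all the vectors orthogonal to $1$ and to the $1_A$. So $1_B$ is in their span.

Conversely, use (2.2) to select an atom of $\mathcal B$ from the probabilities of the atoms. Use it again, independently, to select an outcome within that atom. Requirement 2 holds, and $F$ is a union of fibers of the map $p\mapsto(p(B))_{B\text{ an atom}}$. Under the span condition, $\mathcal V$ is one such fiber. The Hausdorff distance between two fibers is the $\ell_1$ distance between their images, so (a) gives Requirement 1. ∎

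Two consequences follow.

1) If $\mathcal A$ separates the outcomes, the diameter of $F$ tends to zero in $m_n$-probability. Every weak limit of Your beliefs is then a probability measure on $\mathcal V$.

For example, let an outcome consist of $k\ge2$ binary attributes, and let each trial reveal one of them, all $2k$ reports having positive frequencies. The data identify $k$ numbers, and Your belief becomes additive on all $2^k-1$ parameters. The case $k=2$ is a randomized experiment, where a subject shows his response to the treatment or to the control but never to both.

2) Suppose the span condition in (b) fails. Choose $B\in\mathcal B$ with $p(B)$ not constant on $\mathcal V$, and let $\lambda$ be the uniform law on $\mathcal V$. By (a) and Fubini's theorem,

$$\limsup_n\int pl_n\{p:|p(B)-p_0(B)|\le\delta\}\,\lambda(dp_0)\le\sup_t\lambda\{p_0:|p_0(B)-t|\le2\delta\}.$$

The right side tends to 0 with $\delta$. So for a small fixed $\delta$, large $n$, and most of the $p_0\in\mathcal V$, You are nearly sure that the truth is not within $\delta$ of $p_0$. Yet any of them could have produced the data.

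## 4. THE CASE OF A SINGLE QUESTION.

By Theorem 2(b), a belief function can be tailored to any one question. We now show that some other question is then treated as if its answers located all $d$ parameters.

Let $Z_A(r,s)$ be the value of $Z$ after $r$ yes and $s$ no to the question $A$. Put $n=r+s$ and $M_A(r,s)=\binom nrZ_A(r,s)$. Under Requirement 2,

$$pl_n(\{p\})=\frac{\binom nr\,p(A)^r(1-p(A))^s}{M_A(r,s)}.\tag{4.1}$$

The solution of Dempster and Smets for two outcomes has $M=1$. So $M_A$ measures overconfidence: it is the factor by which every $p$, the true one included, has lost plausibility.

Give $\mathbb P$ volume 1, and let $V_A(r,s)$ be the mean volume of $F$ under $m_n$. It is the integral of (4.1). With $k=|A|$, the beta integral and Vandermonde's identity give

$$V_A(r,s)=\frac{\binom{r+k-1}{k-1}\binom{s+d-k}{d-k}}{\binom{n+d}dM_A(r,s)}\le\frac{\binom{n+d-1}{d-1}}{\binom{n+d}dM_A(r,s)}.\tag{4.2}$$

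For comparison, after $n$ *complete* observations the mean volume under (2.2) is $1/\binom{n+d}d$ (Dempster 1972).

**Theorem 3.** *Assume Requirement 2.*

*(a) For every even $n\ge2$ there is a question $A$ such that*

$$M_A(\tfrac n2,\tfrac n2)\ge\frac1{d\,4^d}\binom{n+d-1}{d-1},\qquad V_A(\tfrac n2,\tfrac n2)\le\frac{d\,4^d}{\binom{n+d}d}.$$

*(b) Suppose the cells are almost surely finite unions of convex polytopes. There are a question $A$, a nondegenerate interval $J\subset(0,1)$ and $c>0$ such that $M_A(r,s)\ge cn^{d-1}$, and hence $V_A(r,s)=O(n^{-d})$, for all large $n$ and all $r/n\in J$.*

*(c) Count a question and its complement once. For every $n$,*

$$\sum_A\ \sum_{r+s=n}M_A(r,s)\ \ge\ \sum_{j=1}^d\binom{n+d}j .$$

*The Dempster–Smets belief function attains equality.*

The proof combines topology and counting. The Borsuk–Ulam theorem says that $d$ continuous odd real functions on a $d$-dimensional sphere have a common zero. We encode a pair $(p,A)$ as a point of a sphere, in the manner of Hobby and Rice (1965). Frick et al. (2019) prove related results on simultaneous labelings of a simplex.

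The counting tool is the reverse Sauer inequality (see Bollobás and Radcliffe 1995). Call a set $I$ of coordinates *free* in $\mathcal F\subseteq\{0,1\}^N$ if the other coordinates can be fixed so that all $2^{|I|}$ completions belong to $\mathcal F$.

**Lemma 2.** *$\mathcal F$ has at most $|\mathcal F|$ free sets.*

*Proof.* The case $N=0$ is clear. Split $\mathcal F$ into $\mathcal F_0,\mathcal F_1\subseteq\{0,1\}^{N-1}$ by the last coordinate. A free set without that coordinate is free in at least one part. A free set with it becomes, on its removal, free in both. So the number of free sets is at most the sum of the numbers for the two parts, and induction applies. ∎

*Proof of Theorem 3.*

*Step 1: the sphere.* Almost surely every $p$ lies in a cell $C_a$ with $p_a>0$. Indeed, for each nonempty $S\subseteq\Omega$, the closed set $C_S$ almost surely contains a countable dense subset of the face $\{p(S)=1\}$, and hence the face.

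Take $N$ independent focal elements. For $A\subseteq\Omega$, call a string $x$ of $N$ answers *feasible for $A$* if the corresponding intersection (2.1) is nonempty. By compactness, we can choose $\varepsilon>0$ such that replacing all cells by their $\varepsilon$-neighborhoods makes no new pair $(A,x)$ feasible.

On the $d$-dimensional sphere $\{y\in\mathbb R^\Omega:\sum|y_a|=1\}$, write $|y|=(|y_a|)_a\in\mathbb P$ and define

$$g_i(y)=\sum_ay_a\max\{0,\ \varepsilon-\operatorname{dist}(|y|,C^i_a)\}.$$

This function is continuous and odd, and at each $y$ at least one of its terms is nonzero.

Say that $(A,x)$ *agrees with* $y$ if

- $y_a\ge0$ for $a\in A$, and $y_a\le0$ for $a\notin A$;
- $g_i(y)\ge0$ when $x_i$ is yes, and $g_i(y)\le0$ when $x_i$ is no.

If $g_i(y)\ge0$, some term is positive, so $|y|$ is within $\varepsilon$ of $C_A^i$. If $g_i(y)\le0$, it is likewise within $\varepsilon$ of $C^i_{\overline A}$. Hence a pair that agrees with some $y$ is feasible.

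*Step 2: a counting inequality.* Let $N=n+d-1$. Let $\kappa_A(r,s)$ be the probability that the last $n$ answers can be fixed, with exactly $r$ yes, so that all $2^{d-1}$ completions are feasible for $A$. We claim that

$$Z_A(r,s)\sum_{j=0}^{d-1}\binom N{r+j}\ \ge\ \kappa_A(r,s)\binom N{d-1}.\tag{4.3}$$

Let $\mathcal F$ consist of the feasible strings with between $r$ and $r+d-1$ yes. Any string in this range has at least $r$ yes and $s$ no, so it is feasible with probability at most $Z_A(r,s)$. Thus the mean of $|\mathcal F|$ is at most the left side. By exchangeability, each set of $d-1$ coordinates is free in $\mathcal F$ with probability at least $\kappa_A(r,s)$. Lemma 2 gives (4.3).

*Step 3: part (a).* Let $h(y)$ be the sum of the two middle values among the $n$ numbers $g_d(y),\dots,g_N(y)$. It is continuous and odd. Take a common zero $y$ of $g_1,\dots,g_{d-1},h$, and put $A=\{a:y_a>0\}$.

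Half of those $n$ numbers are $\ge0$ and the other half are $\le0$, while the first $d-1$ functions vanish. By Step 1, the event defining $\kappa_A(n/2,n/2)$ occurs. Since a feasible string contains both answers, $A\ne\emptyset,\Omega$.

This event is unchanged by complementing $A$, and there are $2^d-1$ questions up to complement. So $\kappa_A(n/2,n/2)\ge2^{-d}$ for some $A$. Vandermonde's identity gives $\binom N{n/2+j}\le2^{d-1}\binom n{n/2}$. Now (4.3) and (4.2) prove (a).

*Step 4: part (b).* Write $D^i=C^i_A\cap C^i_{\overline A}$. Take common zeros of $g_1,\dots,g_d$, and let $\varepsilon\to0$ along a subsequence on which the signs of $y$ are constant and $|y|$ converges. This shows that almost surely $D^1\cap\dots\cap D^d\neq\emptyset$ for some question. Fix a question $A$ for which this has positive probability.

Each $D^i$ is a finite union of polytopes, and by Requirement 2 it almost surely misses any given countable set. So if $Q$ is a given finite union of polytopes of dimension at most $j$, then $Q\cap D^i$ almost surely has dimension at most $j-1$, and is empty if $j=0$. Applying this successively, we see that $D^i$ has dimension at most $d-1$ and that $D^1\cap\dots\cap D^d$ is finite.

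The points of $D^i$ near which it does not coincide with a hyperplane lie in finitely many polytopes of dimension at most $d-2$. By the same argument, they almost surely miss the intersection of the other $d-1$ sets.

Near a common point, the $D^i$ are therefore $d$ hyperplanes meeting in that point alone. The $d$ lines obtained by omitting one hyperplane span all directions, so $p(A)$ is not constant on one of them. By exchangeability and countable additivity, there are rationals $0<\alpha<\beta<1$ such that, with probability $c_0>0$, the set $D^1\cap\dots\cap D^{d-1}$ contains a segment along which $p(A)$ runs from $\alpha$ to $\beta$.

Condition on these $d-1$ focal elements and fix such a segment. Let $J$ be a nondegenerate compact subinterval of $(\alpha,\beta)$, and let $r/n\in J$. At a point $p$, the other $n$ focal elements allow any number of yes between

$$u(p)=\#\{i:p\notin C^i_{\overline A}\}\quad\text{and}\quad v(p)=\#\{i:p\in C_A^i\}.$$

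For large $n$, Chebyshev's inequality shows that with probability at least $1/2$ we have $u\le r$ at the first endpoint and $v\ge r$ at the second. The sets $\{u\le r\}$ and $\{v\ge r\}$ are closed and cover the segment, so they then meet on it. Hence $\kappa_A(r,s)\ge c_0/2$. The ratios $\binom N{r+j}/\binom nr$ are bounded for $r/n\in J$, and (4.3) proves (b).

*Step 5: part (c).* Take $N=n$ and fix $\omega\in\Omega$. The feasible pairs $(A,x)$ with $\omega\notin A$ form a family $\mathcal F\subseteq\{0,1\}^{d+n}$. Its coordinates correspond to the odd functions $y_a$ ($a\ne\omega$) and $g_1,\dots,g_n$.

Any $d$ or fewer of these functions have a common zero $y$, and by oddness we may assume $y_\omega\le0$. By Step 1, the corresponding set of coordinates is free. Lemma 2 gives $|\mathcal F|\ge\sum_{j=0}^d\binom{n+d}j$. The set $A=\emptyset$ contributes exactly one pair. Taking expectations proves the inequality.

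For (2.2), call $(A,x)$ *strictly feasible* if there is a positive $p$ at which, for every $i$, all maximizers of $p_a/E_a^i$ belong to the reported set. Multiplying the $E^i_a$ on the reported sets by $1-\eta$ turns feasibility into strict feasibility. It changes the law of the variables by $o(1)$ in total variation as $\eta\to0$. So the two notions agree almost surely.

For a strictly feasible pair, put $y_a=p_a^\beta$ on $A$ and $y_a=-p_a^\beta$ off $A$. For large $\beta$, the linear form $\sum_ay_a(E_a^i)^{-\beta}$ is positive when $x_i$ is yes and negative when it is no. One value of $\beta$ serves for all the finitely many pairs. Distinct pairs thus give distinct regions of an arrangement of $n+K$ hyperplanes through the origin of $\mathbb R^K$. Such an arrangement has at most $2\sum_{j=0}^d\binom{n+d}j$ regions (Schläfli's bound; see Cover 1965), and half of them have $y_\omega<0$. This proves equality. ∎

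## 5. THE PROBABILITY THAT IS LEARNED.

For the belief function (2.2) we can say exactly what replaces Your ignorance.

**Theorem 4.** *Use the Dempster–Smets belief function.*

*(a) Suppose all reports are blocks of one partition of $\Omega$. For every $n$ one can select, with auxiliary randomization, a point of $F$ whose law under $m_n$ is exactly the Bayesian posterior for the uniform prior on $\mathbb P$.*

*(b) Take a data sequence such that $\mathcal A\ne\{\Omega\}$ and $\mathcal V$ contains a strictly positive point. The numbers*

$$\gamma_{ab}=\sum_{A\in\mathcal A:\ a\in A,\ b\notin A}\frac{\nu_A}{p(A)}$$

*are the same for all $p\in\mathcal V$ and are symmetric in $a,b$. Under $m_n$, the set $F$ converges in law, for the Hausdorff distance, to a random singleton. Its density with respect to the uniform law on $\mathcal V$ is proportional to*

$$\tau(p)=\sum_T\ \prod_{ab\in T}\gamma_{ab}\ \prod_{a\in\Omega}p_a^{\deg_T(a)-1},\tag{5.1}$$

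*where $T$ runs over the spanning trees on $\Omega$.*

We begin with a formula valid for arbitrary reports. For complete observations, Dempster (1972) obtained the laws of certain extreme points of $F$. We also follow an extreme point, although $F$ need no longer be convex.

Put $L(p)=\prod_ip(A_i)$. For positive $p$, draw independently outcomes $a_i$ from $p(\cdot\mid A_i)$ and standard exponential variables $T_i$. Define

$$R_{al}=\sum_{i:\ a_i=a,\ l\notin A_i}T_i,\qquad \rho_n(p)=\mathbb E\sum_\varphi(d-|\varphi|)!\prod_{(a,l)\in\varphi}R_{al}.$$

Here $\varphi$ runs over the rooted spanning forests on $\Omega$, written as sets of (parent, child) pairs. Let $dp$ be Lebesgue measure on $d$ of the coordinates.

**Lemma 3.** *There is a random point $\hat p$, belonging to $F$ whenever $F\neq\emptyset$, such that*

$$\Pr(F\ne\emptyset,\ \hat p\in dp)=L(p)\,\rho_n(p)\,dp.\tag{5.2}$$

*Proof.* Add an independent exponential vector $E^0$ and put $A_0=\emptyset$. Let $\mathcal C$ be the set of vectors $w$ with $0\le w\le E^0$ such that, for each $i\ge1$, the maximum of $w_a/E^i_a$ is attained in $A_i$. This set is compact and closed under coordinatewise maximum, so it has a greatest element $w^*$.

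We have $w^*\ne0$ exactly when $F\neq\emptyset$. In that case $w^*$ is strictly positive, since a zero coordinate could be raised slightly. Put $\hat p=w^*/\sum_aw^*_a$.

A *certificate* assigns to each $i\ge1$ an outcome $a_i\in A_i$, and to each $l\in\Omega$ an index $b_l\in\{0,\dots,n\}$ with $l\notin A_{b_l}$, in such a way that every chain $l\to b_l\to a_{b_l}\to\cdots$ ends at $0$. The pairs $(i,a_i)$ and $(b_l,l)$ are then the edges of a tree on the disjoint union of $\{0,\dots,n\}$ and $\Omega$. So the equations

$$t_0=1,\qquad E^i_a=w_at_i\ \text{ on the edges}$$

determine positive vectors $w$ and $t$. Say that the certificate *holds* if $E^i_a>w_at_i$ for all other pairs.

*If a certificate holds, then $w=w^*$.* Clearly $w\in\mathcal C$. Suppose $\theta=\max_lw^*_l/w_l>1$, attained at $l$, and put $i=b_l$. Then $i\ne0$, because $w^*_l\le E^0_l$. Some $a\in A_i$ satisfies $w^*_a/E^i_a\ge w^*_l/E_l^i=\theta/t_i$. But $w_a^*/E^i_a\le\theta w_a/E^i_a\le\theta/t_i$, with equality throughout only if $a=a_i$ and $a_i$ attains $\theta$. Repeating the argument, the chain from $l$ never reaches $0$, a contradiction. Since $w^*$ determines $t$ and the pairs where equality holds, at most one certificate holds.

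*If $F\ne\emptyset$, almost surely some certificate holds.* Put $t_0=1$ and $t_i=\min_aE^i_a/w^*_a$, and join $i$ to $a$ when $E^i_a=w_a^*t_i$. A cycle would force an alternating product of distinct exponential variables to equal 1. So almost surely this graph is a forest, and has at most $n+K$ edges. Each $i\ge1$ is joined to some $a_i\in A_i$. Each $l$ is joined to some $b_l$ with $l\notin A_{b_l}$, since otherwise $w^*_l$ could be raised. These are $n+K$ distinct edges, hence all the edges. As there is no cycle, they form a certificate that holds.

Now fix a certificate. In logarithmic coordinates, the map from $(w,t_1,\dots,t_n)$ to the edge variables is triangular with determinant $\pm1$, as one sees by working outward from the vertex $0$. Integrate out the other variables. On the event that the certificate holds, $(w,t)$ has density

$$e^{-z}\prod_{i=1}^n\big(w_{a_i}e^{-zt_i}\big)\prod_{l\in\Omega}t_{b_l},\qquad z=\sum_aw_a.$$

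Substitute $w=zp$ and $t_i=T_i/z$, so that $dw=z^d\,dz\,dp$. The pairs $(a_{b_l},l)$ with $b_l\neq0$ form a rooted forest $\varphi$, and the integral over $z$ gives $(d-|\varphi|)!$. Summing over the $b_l$ for given $\varphi$ and $(a_i)$ produces $\prod R_{al}$. Finally, summing over $(a_i)$ with weights $\prod p_{a_i}$ and integrating over the $T_i$ produces $L(p)$ times the expectation. ∎

*Proof of Theorem 4.* (a) Define $(\Lambda f)(l)=\sum_aR_{al}(f(l)-f(a))$. The matrix tree theorem for forests (Chaiken 1982) gives

$$\det(zI+\Lambda)=\sum_\varphi z^{K-|\varphi|}\prod_{(a,l)\in\varphi}R_{al}.$$

For a block $B$, let $R_B=\sum_{i:A_i=B}T_i$. The operator $\Lambda$ preserves the functions that are constant on blocks, and its action on them depends only on the $R_B$. Modulo these functions, it multiplies $f$ on the block $B$ by $\sum_{B'\ne B}R_{B'}$. Its characteristic polynomial therefore depends only on the $R_B$, whose joint law does not involve $p$. So $\rho_n$ is constant, and (5.2) proves (a).

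(b) Each $p(A)$ is constant on $\mathcal V$. At a positive maximizer, the derivative $\sum_{A\ni a}\nu_A/p(A)$ is the same for all $a$, which gives $\gamma_{ab}=\gamma_{ba}$. Fix $A\in\mathcal A$ with $A\neq\Omega$. Then $\gamma_{ab}>0$ for $a\in A$ and $b\notin A$, so $\tau>0$ at positive points.

We first show that $F$ shrinks to a point. Let $p\ne p'$ be in $\mathcal V$. Since $p(A)=p'(A)\in(0,1)$, we can choose $a\in A$ and $b\notin A$ with $p_a>0$, $p'_b>0$, $p_a\ge p'_a$ and $p_b'\ge p_b$, one of the last two inequalities being strict. With positive probability,

$$p_b/p_a<E_b/E_a<p'_b/p'_a,$$

where the last ratio may be infinite, and the other variables are so large that $p$ lies only in $C_a$ and $p'$ only in $C_b$. So case (ii) of Lemma 1 occurs only when $p=p'$. By compactness, as in Theorem 2, the diameter of $F$ tends to 0 in $m_n$-probability.

It remains to find the limit law of $\hat p$. The function $L^{1/n}$ converges uniformly to $\prod p(A)^{\nu_A}$, so the normalized measure $L(p)\,dp$ concentrates near $\mathcal V$. It is uniform on each fiber of $p\mapsto(p(A))_{A\in\mathcal A}$. Because the fiber $\mathcal V$ contains a positive point, the uniform laws on nearby fibers tend to the uniform law on $\mathcal V$. Hence so does the normalized measure.

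Uniformly in positive $p$, the variable $R_{al}/n$ converges in every moment to

$$c_{al}(p)=\sum_{A:\ a\in A,\ l\notin A}\nu_A\,p_a/p(A)\le1.$$

So $\rho_n/n^d$ converges uniformly to $\sum_{|\varphi|=d}\prod_{(a,l)\in\varphi}c_{al}(p)$. This limit is bounded, and it is continuous near $\mathcal V$.

On $\mathcal V$ we have $c_{al}=p_a\gamma_{al}$. A forest with $d$ edges is a spanning tree $T$ with a root $o$, and it contributes $p_o$ times the term of $T$ in (5.1). Summing over $o$ gives $\tau$, and (5.2) completes the proof. ∎

We add three illustrations.

1) In the urn of the introduction, the reports are the blocks of one partition. By (a) and (b), the limit is uniform on $\{p_{\rm black}=.3\}$, as announced.

2) Take two binary attributes, each with observed frequency $1/2$. Suppose the first is revealed in a fraction $\alpha\in(0,1)$ of the trials and the second in the rest. The probability $t$ that both are present can be anywhere in $[0,1/2]$. Evaluating (5.1) gives a limit density for $t$ proportional to

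$$1+4\alpha(1-\alpha)\,t(1-2t).$$

You acquire a precise opinion about the dependence between two attributes that You never saw together. It depends on how often You chose to look at each.

3) Since $\rho_n=O(n^d)$ uniformly, (5.2) and the beta integral used in (4.2) give $M_A(r,s)=O(n^{d-1})$ for all questions and all counts. So the orders in Theorem 3(a) and (b) cannot be improved.

## 6. CONCLUSIONS:

1) A single belief function on $\mathbb P\times\Omega$ with regular closed focal elements, combined by Dempster's rule, cannot always learn what partial observations identify while remaining ignorant of the rest. Under the frequency principle, Theorem 2(b) tells exactly for which data this is possible when the identified set contains a positive point.

2) Under the frequency principle, changing the belief function can move overconfidence from one question to another. By Theorem 3(c), it cannot bring the total below that of the Dempster–Smets solution.

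3) Some limits should be kept in mind. Theorem 3 controls plausibilities and volumes, not diameters, and in its part (a) the question may depend on $n$. Theorem 2 shows additivity in the limit, but we prove convergence to one particular measure only for the Dempster–Smets solution.

4) The proofs use the fact that "not black" is interpreted in the same belief function as "white" and "red", and that trials are combined by Dempster's rule. They do not cover an agent who builds a separate belief function for each question, or who combines trials differently. Apart from irregular focal elements, an agent who wants Requirement 1 for every question must give up one of these two features.
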